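# Are Bad Instances Brittle? The Greedy Algorithm When Contexts Are Perturbed Only Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed analyses of the greedy algorithm for linear contextual bandits draw a new perturbation in every round. Classical smoothed analysis perturbs the instance once, which is also the natural model for returning users whose features do not change. We ask whether one perturbation suffices for $N$ returning users in dimension $d$. There is a sharp threshold: the Bayesian regret of the batched greedy algorithm is $\Theta(T)$ for $N<d$, $\tilde\Theta(\sqrt T)$ for $N=d$, and $\mathrm{polylog}(T)$ for $N>d$. Near the threshold, the data diversity on which earlier analyses rely can be exponentially small in $d$, and parameters chosen after the perturbation can stall the algorithm for exponentially long. Our main result is that parameters chosen beforehand cannot. With a constant number of actions per user, the algorithm makes its last mistake within quasi-polynomial time for every $N\ge d$, and within polynomial time for $N\ge d+d^{\Omega(1)}$, with high probability. The reason is that reward noise hides the low-order digits of the perturbation from the algorithm's decisions, so these digits can be used later as new randomness.

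## 1 Introduction

A recommendation system that always serves the action that currently looks best may never learn that it is wrong. Nevertheless, this greedy algorithm often works well. Kannan et al. (2018) and Raghavan et al. (2018) explain this for linear contextual bandits: small Gaussian perturbations of the contexts make the data so diverse that exploration is unnecessary. Raghavan et al. compare their result with the smoothed analysis of the simplex method (Spielman and Teng, 2004), whose message is that bad instances are brittle.

The two models differ in an important respect. Spielman and Teng perturb an instance once and then run the algorithm on it. The bandit results use a new perturbation in every round, independent of everything the algorithm has learned. They do not tell us whether greedy succeeds on a typical *fixed* instance near a bad one.

We study this question for a population of $N$ returning users, each with $K$ actions. Every context vector is perturbed once, before the first round. The algorithm sees the perturbed vectors, and its estimates come to depend on all of them.

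**Additional related work.** Sivakumar et al. (2020) and Raghavan et al. (2023) develop the smoothed model further. Bastani et al. (2021), Kim and Oh (2024) and Singhvi et al. (2026) analyze greedy algorithms under other conditions on independently drawn contexts. For finitely many contexts, Hao et al. (2020) and Wu et al. (2020) obtain bounded regret for algorithms that do explore, provided the optimal actions span the space.

**Our results.** We first locate the threshold at $N=d$ (Theorem 2). Below it, bad instances survive the perturbation. At and above it, any choice of one action per user spans $\mathbb R^d$ almost surely, so greedy eventually learns.

The harder question is how long this takes. There are $K^N$ ways to choose one action per user, and some of them are nearly degenerate. If the prior mean and the latent vector may depend on the perturbation, greedy can be stalled for $2^{\Omega(d/(N-d+1))}$ batches (Theorem 4). Our main result is that greedy is unlikely to be caught in these traps when the parameters are fixed in advance (Theorem 3). For $K=2$, the time of the last mistake behaves as follows.

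| Population size | Parameters chosen after the perturbation | Parameters chosen before it |
|---|---|---|
| $N<d$ | can be infinite | can be infinite |
| $N=d$ | can be $2^{\Omega(d)}$ | at most quasi-polynomial |
| $N=d+d^{\alpha}$, $0<\alpha<1$ | can be $2^{\Omega(d^{1-\alpha})}$ | at most polynomial |

**Detailed comparison with prior work.** Kannan et al. (2018) and Raghavan et al. (2018) lower-bound the least eigenvalue of the covariance of the chosen context, uniformly over the algorithm's current estimate. By Theorem 4, such a bound can be exponentially small here, so Theorem 3 needs a different argument.

The closest work on fixed instances is by Slivkins et al. (2025), who characterize the asymptotic success of greedy for finite reward structures through an identifiability property. The spanning argument behind our threshold is in the same spirit. Identifiability alone does not distinguish the two columns of the table.

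Our main result has limitations. Like Raghavan et al., we need batching, and we require every user to appear in every batch. The exponent in our bound grows with $K$. We do not know whether a polynomial bound holds at $N=d$.

## 2 Preliminaries

There are $N$ users with $K\ge2$ actions each, and $d\ge2$. Action $a$ of user $i$ has a *base context* $\mu_{i,a}\in\mathbb R^d$ of norm at most $1$. Its context in all rounds is
$$x_{i,a}=\mu_{i,a}+\rho\,g_{i,a},$$
where the $g_{i,a}\sim\mathcal N(0,I)$ are independent and $0<\rho\le1$. We identify each action with its context. Playing $x$ yields the reward $r=\theta\cdot x+\eta$, where $\theta$ is the latent vector and $\eta\sim\mathcal N(0,1)$ is drawn independently in each round.

One user arrives per round, and rounds are grouped into batches of length $Y$. The arrival sequence is fixed in advance, and every batch contains every user. Independent uniform arrivals have this property up to time $T$, with probability $1-\delta$, if $Y\ge N\log(NT/\delta)$. The regret of a round is the difference in mean reward between the user's best action and the action played.

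**The greedy algorithm.** Fix a vector $\theta_0$. With sums over the rounds of the first $\tau$ batches, let
$$Z_\tau=I+\sum xx^\top,\qquad \hat\theta_\tau=Z_\tau^{-1}\Big(\theta_0+\sum rx\Big).$$
In batch $\tau+1$, each user receives her action that maximizes $\hat\theta_\tau\cdot x$. This is the algorithm BatchBayesGreedy of Raghavan et al. (2018) with prior $\mathcal N(\theta_0,I)$. Its error is
$$\hat\theta_\tau-\theta=Z_\tau^{-1}\Big(\theta_0-\theta+\sum\eta x\Big).\tag{1}$$
*Bayesian regret* is total regret over $T$ rounds, in expectation over this prior, the perturbation and the rewards. Except when discussing Bayesian regret, we treat $\theta$ as fixed.

**Notation.** A *selection* $s\in[K]^N$ assigns one action to each user, and $X_s$ is the $N\times d$ matrix with rows $x_{i,s_i}$. Greedy plays one selection per batch. A *difference* is a vector $u=x_{i,a}-x_{i,a'}$ with $a\neq a'$. We write $m=N-d$ and $\|v\|_Z^2=v^\top Zv$.

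## 3 How Many Users Are Needed?

In this section every user arrives once per batch, so $Y=N$.

### 3.1 Traps

A selection that reveals little about some direction can hold the algorithm for a long time.

**Lemma 1.** *Fix the contexts. Suppose that $s$ is the unique greedy selection for every estimate within distance $2d$ of $\theta_0$. Let $v$ be a unit vector with $\|X_sv\|\le\sigma$, and suppose $\|\theta-\theta_0-\Lambda v\|\le1$ for some $\Lambda\in\mathbb R$. With probability at least $0.9$, greedy plays $s$ in the first $(\Lambda\sigma)^{-2}$ batches, and forever if $\sigma=0$.*

*Proof.* Write $X=X_s$. After $\tau$ batches of $s$ we have $Z_\tau=I+\tau X^\top X$ and
$$\hat\theta_\tau-\theta_0=\tau Z_\tau^{-1}X^\top X(\theta-\theta_0)+Z_\tau^{-1}X^\top S_\tau,$$
where $S_\tau$ is a standard Gaussian random walk in $\mathbb R^N$. Since $\|\tau Z_\tau^{-1}X^\top\|\le\sqrt\tau/2$ and $\|\tau Z_\tau^{-1}X^\top X\|\le1$, the first term has norm at most $3/2$ for $\tau\le(\Lambda\sigma)^{-2}$.

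In the singular basis of $X$, each coordinate of the second term has the form $W(\tau\sigma_j^2)/(1+\tau\sigma_j^2)$, where $W$ is a Brownian motion and $\sigma_j$ is a singular value. Brownian motion meets the line $y\mapsto\sqrt d\,(1+y)$ with probability $e^{-2d}$. Hence the second term has norm at most $d$ for all $\tau$, with probability at least $1-2de^{-2d}\ge0.9$. As $d+3/2\le2d$, the lemma follows by induction on $\tau$. ∎

### 3.2 A Threshold at $N=d$

**Theorem 2.** *Fix $d,K,N$ and $\rho$. In the worst case over the base contexts and $\theta_0$, the Bayesian regret of greedy is $\Theta(T)$ if $N<d$, is $\tilde\Theta(\sqrt T)$ if $N=d$, and is at most $\mathrm{polylog}(T)$ if $N>d$.*

*Proof.* For the lower bounds, let $n=\min(N,d-1)$. Set $\mu_{i,1}=e_i$ for $i\le n$, and $\mu_{d,1}=e_1$ if $N=d$. All other base contexts equal $e_d$. Let $\theta_0=10d(e_1+\dots+e_{d-1})$.

Suppose every context is within $\kappa=c/d^2$ of its base, for a small absolute constant $c$. Suppose also that $\theta$ is within $1/2$ of $\theta_0+20d\,e_d$, which has positive prior probability. Then $s=(1,\dots,1)$ satisfies the first hypothesis of Lemma 1, and it has regret at least $1$ in every round. Let $v$ be the normalized projection of $e_d$ onto the orthogonal complement of $x_{1,1},\dots,x_{n,1}$. We have $\|v-e_d\|=O(\kappa\sqrt d)$, so the lemma applies with $\Lambda=20d$.

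If $N<d$, then $\sigma=0$ and the regret is $\Omega(T)$. If $N=d$, then $\sigma=|x_{d,1}\cdot v|$. Condition on all other contexts being within $\kappa/2$ of their bases. Then $|e_1\cdot v|\le\kappa/2$, because $x_{1,1}\cdot v=0$. Thus the slab $\{x:|x\cdot v|\le1/(\Lambda\sqrt T)\}$ meets the $\kappa$-ball around $e_1$ in a set of volume $\Omega(T^{-1/2})$. The context $x_{d,1}$ lands in this set with probability $\Omega(T^{-1/2})$, and the regret is then $\Omega(T)$.

For the upper bounds, consider a round of batch $\tau+1$ and let $e=\hat\theta_\tau-\theta$. Any positive regret in this round equals $|\theta\cdot u|$ for a difference $u$ with $|\theta\cdot u|\le|e\cdot u|$. The posterior is $\mathcal N(\hat\theta_\tau,Z_\tau^{-1})$, so $\|e\|_{Z_\tau}^2$ has the $\chi^2_d$ distribution given the contexts. This already gives the bound $O(T)$.

For $N\ge d$, let $\sigma_*=\min_s\sigma_{\min}(X_s)$. Lemma 9 and a union bound give
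$$\Pr[\sigma_*\le\varepsilon]\le K^Nd\,(\varepsilon\sqrt d/\rho)^{m+1}.\tag{2}$$
Choose $\beta=O(\sqrt{\log T})$ such that $\mathbb E\big[\|e\|_{Z_\tau}\mathbf 1\{\|e\|_{Z_\tau}>\beta\}\big]\le1/T$. Since $Z_\tau\succeq(1+\tau\sigma_*^2)I$, the bound $\|e\|_{Z_\tau}\le\beta$ implies $\|e\|\le\alpha:=\beta/\sqrt{1+\tau\sigma_*^2}$. Given the contexts, $|\theta\cdot u|\le\alpha\|u\|$ has prior probability at most $\alpha$. The conditional expected regret of the round is therefore at most $(\alpha^2+1/T)\sum_u\|u\|$.

The last sum has Gaussian tails, so it contributes only a logarithmic factor. By (2), $\mathbb E[(1+\tau\sigma_*^2)^{-1}]$ is $O(\tau^{-1/2})$ for $m=0$ and $O(\tau^{-1}\log\tau)$ for $m\ge1$. Summing over $\tau$ completes the proof. ∎

The failure below the threshold need not be rare. In the instance above, take $\theta=\theta_0+20d\,e_d$ and a sufficiently small $\rho=1/\mathrm{poly}(d,K)$. Then greedy errs in every round with probability at least $0.8$.

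## 4 The Greedy Algorithm Near the Threshold

The upper bounds in Theorem 2 hide the factor $K^N$ from (2). A smoothed analysis should also control the dependence on the size of the instance, and we now turn to this.

### 4.1 Main Results

Let $P$ be an upper bound on $Y$, $K$, $1/\rho$, $\|\theta\|^{\pm1}$ and $\|\theta_0\|^{\pm1}$.

**Theorem 3.** *Let $N\ge d$ and $\delta\in(0,1)$. Fix the base contexts, $\theta$ and $\theta_0$ before the perturbation is drawn. With probability at least $1-\delta$, every action that greedy plays after the first $(P/\delta)^E$ batches is optimal, where*
$$E=C\,(210K)^{2+\log_2L},\qquad L=\max\Big\{1,\ \frac{\log d}{\log(N-d+2)}\Big\},$$
*and $C$ is an absolute constant.*

For constant $K$, the exponent $E$ is at most $\mathrm{polylog}(d)$. It is bounded when $N\ge d+d^\alpha$ for a fixed $\alpha>0$. The guarantee covers an infinite horizon.

The next result shows that the order of the choices matters.

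**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $K=2$, $Y=N$, $\rho\le d^{-5}$ and $1\le m+1\le cd/\log d$. There are base contexts such that, with probability $1-o(1)$ over the perturbation as $d\to\infty$, some $\theta_0$ and $\theta$ with norms in $[1,d^2]$ have this effect: with probability at least $0.9$, greedy incurs regret at least $1$ in each of the first $2^{d/(3(m+1))}$ batches.*

The proof exhibits a greedy selection whose least singular value is $2^{-\Omega(d/(m+1))}$. So the exponential loss in (2) cannot be removed.

### 4.2 Key Techniques

Suppose that after $t$ batches, the data determine $\theta$ accurately in all but $k$ directions. We show that after $t^{O(K)}$ batches, at most $\sqrt k$ such directions remain. There are three steps.

First, we recover randomness. Write the perturbation as a coarse part plus an independent fine part of size $t^{-O(K)}$. Reward noise keeps the algorithm's comparisons away from ties, so the first $t$ selections would most likely have been the same without the fine part. The idea that low-order digits of a smoothed input rarely affect the solution goes back to Beier and Vöcking (2006). Here it must hold along an entire adaptive trajectory.

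Second, we limit what greedy can do next. Among the actions whose rewards are known accurately, each user's choice is correct. A suitable set of such actions can be described by naming only $k$ of them, using a barycentric spanner (Awerbuch and Kleinberg, 2008). So nearly all subsequent batches use a selection from a list of size $(NK+1)^k$, and this list is independent of the fine part.

Third, a perturbed matrix has $\ell$ small singular values with a probability whose exponent is $\ell(m+\ell)$. A union bound over the list succeeds once $\ell(m+\ell)\ge k$. Starting from $k=d$, we need only $O(\log\log d)$ repetitions.

## 5 Analysis: Parameters Chosen After the Perturbation

We prove Theorem 4. The second-moment calculation is the standard one for random number partitioning and vector balancing (Karmarkar et al., 1986; Turner et al., 2020).

**The instance.** Let $n=\lfloor d/2\rfloor-1$, $n'=d-1-n>n$ and $q=m+1$. Name the basis vectors $e_0,\dots,e_n,f_1,\dots,f_{n'}$, and let $h=f_{n'}$. There are three kinds of users:

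- For each $i\in[n]$, a *switch user* with base contexts $\frac12\big(e_i\pm(f_i-e_0)\big)$.
- For each $j\in[n']$, a user with base contexts $f_j$ and $-h$.
- Finally, $q$ *test users* with base contexts $0$ and $-h$.

For $b\in\{\pm1\}^n$, let $s(b)$ give switch user $i$ her action with sign $b_i$, and give everyone else her first action. With probability $1-o(1)$, the entire perturbation has Frobenius norm at most $d^{-3}$.

Before the perturbation, the $d-1$ non-test rows of $X_{s(b)}$ have singular values at least $1/3$, as one sees by deleting the column $e_0$. Their kernel is spanned by $e_0+\sum_ib_ie_i$. After the perturbation, their kernel therefore contains a unit vector
$$v(b)=\frac{e_0+\sum_ib_ie_i}{\sqrt{n+1}}+O(d^{-3}).$$

**A nearly singular selection.** Condition on the non-test users. The test rows form a matrix $\rho G$, where $G$ is a standard Gaussian $q\times d$ matrix. Let $\varepsilon=2^{-n/(2q)}$, which is at most $1/d$ if $c$ is small. Let $M$ count the vectors $b$ with $\|Gv(b)\|_\infty\le\varepsilon$. Each $b$ is counted with the same probability $p\ge(\varepsilon/2)^q$, so $\mathbb EM\ge2^{n/2-q}\to\infty$.

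For $b\ne b'$, let
$$\omega=v(b)\cdot v(b')=\frac{1+b\cdot b'}{n+1}+O(d^{-3}).$$
Then $1-\omega^2\ge1/d$. Bounding the bivariate Gaussian density by its maximum shows that $b$ and $b'$ are both counted with probability at most $p^2e^{q\varepsilon^2}(1-\omega^2)^{-q/2}$.

We average the last factor over pairs. Those with $|\omega|>1/2$ form an $e^{-\Omega(d)}$ fraction and contribute at most $d^{q/2}e^{-\Omega(d)}=o(1)$. For the others, the factor is at most $e^{q\omega^2}$. This has average $1+O(q/n)$, since $b\cdot b'$ is a sum of $n$ independent signs. Hence $\mathbb EM^2\le(1+o(1))(\mathbb EM)^2$. With probability $1-o(1)$, some $b$ thus satisfies
$$\|X_{s(b)}v(b)\|\le\sigma:=\rho\sqrt q\,\varepsilon.$$

**The parameters.** For this $b$, set
$$\theta_0=10d\Big(2h+\sum_{i\le n}b_if_i\Big),\qquad \Lambda=20d\,b_1\sqrt{n+1},\qquad\theta=\theta_0+\Lambda v(b).$$
Under $\theta_0$, every user prefers her action in $s(b)$ by at least $10d-o(1)$. All differences have norm at most $3$, so Lemma 1 applies. Under $\theta$, the first switch user prefers her other action by $10d-o(1)$. For large $d$, both vectors have norms in $[1,d^2]$, and $(\Lambda\sigma)^{-2}\ge\varepsilon^{-2}\ge2^{d/(3q)}$. ∎

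## 6 Analysis: Parameters Chosen Before the Perturbation

We prove Theorem 3. Note that $d\le N\le Y\le P$. Throughout, $t\ge P^{C_0}$ is an integer, where $C_0$ is a sufficiently large absolute constant. We use the shorthand
$$\gamma=t^{-40K},\qquad\nu=t^{-50K},\qquad A=210K.$$
We realize each context as $x=\bar x+\nu g'$. Here $\bar x$ is the base context perturbed with standard deviation $\sqrt{\rho^2-\nu^2}\ge\rho/2$, and the $g'$ are independent standard Gaussian vectors. The *coarse run* is the execution of greedy on the contexts $\bar x$, with the same $\theta$, $\theta_0$, arrivals and reward noise as the real run. Bars denote its quantities. The coarse run is independent of the vectors $g'$.

### 6.1 Reward Noise Reaches Every Comparison

The noise in a batch with selection $s$ moves the estimate of $\theta\cdot u$ with standard deviation at least $\|X_sZ^{-1}u\|$. The matrix $X_s$ may be nearly singular. We show that $Z^{-1}u$ nevertheless avoids its approximate kernel, whatever the history.

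**Lemma 5.** *With probability $1-O(1/t)$, we have $\|\bar X_s\bar Z^{-1}\bar u\|>\gamma$ simultaneously for all selections $s$, all differences $\bar u$, and all matrices $\bar Z=I+\sum_xn_x\bar x\bar x^\top$ with integer counts $0\le n_x\le t^2$.*

*Proof.* We omit the bars. With probability $1-O(1/t)$, all contexts have norm at most $t$ and all differences have norm at least $t^{-3}$. Then $I\preceq Z\preceq t^5I$, so $Z^{-1}u$ lies in the shell $\{w:t^{-8}\le\|w\|\le2t\}$. Fix a $\gamma$-net of this shell of size at most $(t^2/\gamma)^d$.

If the conclusion fails, then some net point $w$ satisfies
$$|x_{i,s_i}\cdot w|\le2t\gamma\ \text{ for all }i,\qquad\qquad\|Zw-u\|\le t^5\gamma.\tag{3}$$
Write $Zw-u=w+\sum_xc_xx$. The coefficient $c_x$ is $n_x(x\cdot w)$, adjusted by $\pm1$ for the two actions that define $u$. Since $\|w\|\ge t^{-8}$, the second condition in (3) forces
$$\max_x|c_x|\ge\frac{t^{-8}}{2NKt}\ge t^{-10}.\tag{4}$$

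Now fix $w$, the selection, the counts and the pair of actions. We bound the unconditional probability of (3) and (4) using Fact 8. First reveal the components of all contexts along $w$. These determine the first condition in (3), which has probability at most $(t^{10}\gamma)^N$. They also determine all the $c_x$.

Given these components and (4), the projection of $\sum_xc_xx$ onto $w^\perp$ is a spherical Gaussian with standard deviation at least $t^{-11}$. So the second condition in (3) has conditional probability at most $(t^{16}\gamma)^{d-1}$.

There are at most $t^{4NK}$ choices of selection, counts and pair. As $2\le d\le N$ and $K\ge2$, the union bound is at most
$$t^{4NK}(t^2/\gamma)^d(t^{10}\gamma)^N(t^{16}\gamma)^{d-1}\le t^{18NK}\gamma^{N-1}\le t^{-2NK}.\qquad∎$$

### 6.2 The Fine Perturbation Goes Unnoticed

**Lemma 6.** *With probability $1-O(1/t)$, the real and coarse runs play the same selections in the first $t$ batches, $\|Z_t-\bar Z_t\|\le1/2$, and $\|x-\bar x\|\le t\nu$ for every action $x$.*

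*Proof.* Suppose the coarse contexts satisfy Lemma 5, and let $1\le\tau<t$. Condition on these contexts and on the first $\tau-1$ batches of the coarse run. This determines the selection $s$ of batch $\tau$ and the matrix $\bar Z_\tau$. Every user appears in batch $\tau$. By (1), the coarse estimate of $\theta\cdot\bar u$ after this batch is therefore Gaussian, with standard deviation at least $\|\bar X_s\bar Z_\tau^{-1}\bar u\|>\gamma$.

The initial estimate $\theta_0\cdot\bar u$ is Gaussian over the perturbation, also with standard deviation above $\gamma$. By a union bound, all comparisons in the first $t$ coarse batches are decided by a margin of at least $\gamma t^{-3}$, except with probability $O(1/t)$.

Gaussian tail bounds let us also assume that $\|x\|,\|\bar x\|\le t$ and $\|x-\bar x\|\le t\nu$ for all actions, and that $|\eta|\le t$ in each of the first $tY\le t^2$ rounds.

Suppose the two runs agree in the first $\tau\le t$ batches. Let $\xi=\theta_0-\theta+\sum\eta x$, as in (1). Then
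$$\|Z_\tau-\bar Z_\tau\|\le2t^4\nu,\qquad\|\xi-\bar\xi\|\le t^4\nu,\qquad\|\xi\|,\|\bar\xi\|\le2t^4.$$
Both matrices dominate $I$, so the two estimates of $\theta$ differ by at most $5t^8\nu$. The two estimated rewards of any action then differ by at most $t^{10}\nu<\gamma t^{-3}/2$. If $\tau<t$, the runs therefore agree in batch $\tau+1$ as well. The lemma follows by induction. ∎

### 6.3 Shrinking the Unexplored Subspace

Let $\mathcal I(t,k)$ be the event that $Z_t$ has at most $k$ eigenvalues smaller than $\sqrt t$.

**Lemma 7.** *Let $0\le k\le d$, and let $\ell$ be the least positive integer with $\ell(m+\ell)\ge k$. Outside an event of probability $O(t^{-1/200})$, the event $\mathcal I(t,k)$ implies:*

*(a) the event $\mathcal I(t^A,\ell-1)$;*

*(b) if $k=0$, that all actions played in batches $t+1,\dots,t^A$ are optimal.*

*Proof.* We build a list of selections from the coarse run, and then show that the real run mostly follows it.

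**The list.** Let $\Pi$ be the orthogonal projection onto the span of the $k$ bottom eigenvectors of $\bar Z_t$. For each set $S$ of at most $k$ actions, define the set of actions
$$U(S)=\Big\{x:\ \Pi\bar x=\sum_{y\in S}c_y\Pi\bar y\ \text{ for some }c_y\in[-1,1]\Big\}.$$
Let $s(S)$ give each user her action in $U(S)$ with the largest value of $\theta\cdot\bar x$, or her first action if she has none in $U(S)$. These selections form a list $\mathcal L$ of size at most $(NK+1)^k$.

The list is determined by the coarse contexts and the coarse run. Conditional on these, each $X_s$ has independent Gaussian entries of standard deviation $\nu$. By Lemma 9, the probability that some $s\in\mathcal L$ has at least $\ell$ singular values at most $\nu/t$ is bounded by
$$(NK+1)^k\,d^\ell\Big(\frac{\sqrt d}t\Big)^{\ell(m+\ell)}\le\Big(\frac{(NK+1)d^{3/2}}t\Big)^{\ell(m+\ell)}\le t^{-1/2}.\tag{5}$$

**The good event.** Exclude the event in (5) and the failure event of Lemma 6. By Gaussian tail bounds, Fact 8 and Lemma 11, we may also assume the following, at a further cost of $O(t^{-1/200})$ in probability:
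$$\|x\|\le t^{0.01}\ \text{ for all actions},\qquad|\theta\cdot u|\ge t^{-0.01}\ \text{ for all differences},\tag{6}$$
$$\|\hat\theta_\tau-\theta\|_{Z_\tau}\le t^{0.01}\ \text{ for all }\tau\le t^A.\tag{7}$$
For (7), we use that $\log\det Z_\tau=O(dK\log t)$ under (6). The rest of the proof is deterministic. Assume $\mathcal I(t,k)$.

**The error is essentially $k$-dimensional.** Fix $t\le\tau<t^A$ and let $e=\hat\theta_\tau-\theta$. Since $\|Z_t-\bar Z_t\|\le1/2$,
$$\tfrac12\sqrt t\,(I-\Pi)\preceq\bar Z_t\preceq2Z_t\preceq2Z_\tau.$$
So (7) gives $\|(I-\Pi)e\|\le2t^{-0.24}$, as well as $\|e\|\le t^{0.01}$. Together with (6) and $\|x-\bar x\|\le t\nu$, this yields
$$|x\cdot e-\Pi\bar x\cdot e|\le t^{-0.2}\quad\text{for every action }x.\tag{8}$$
If $k=0$, then $\Pi=0$ and every estimated reward is accurate to within $t^{-0.2}$. The gaps in (6) are more than twice as large, which proves (b).

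**Most batches use the list.** Call an action *heavy* if it was played at least $\sqrt t$ times in the first $\tau$ batches, and let $H$ be the set of heavy actions. A heavy action $y$ satisfies $Z_\tau\succeq\sqrt t\,yy^\top$, so $|y\cdot e|\le t^{-0.24}$ by (7). By (8), $|\Pi\bar y\cdot e|\le2t^{-0.2}$.

Apply Lemma 10 to $\{\Pi\bar y:y\in H\}$. It gives a set $S_H\subseteq H$ of size at most $k$ with $H\subseteq U(S_H)$. Fix one such set for each $H$. Using (8) again,
$$|x\cdot e|\le(2k+1)t^{-0.2}<\tfrac12t^{-0.01}\quad\text{for all }x\in U(S_H).$$
So greedy ranks each user's actions in $U(S_H)$ correctly. By (6), their ranking under $\theta\cdot x$ agrees with their ranking under $\theta\cdot\bar x$. Consequently, if batch $\tau+1$ uses only heavy actions, its selection is $s(S_H)\in\mathcal L$.

**One selection is repeated often.** At most $NK\lceil\sqrt t\,\rceil$ batches use an action that is not yet heavy. The set $H$ only grows, so it takes at most $NK+1$ values. Hence a single selection $s\in\mathcal L$ is played in at least
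$$\frac{t^A-t-NK\lceil\sqrt t\,\rceil}{NK+1}\ge t^{A-1}$$
batches, and $Z_{t^A}\succeq t^{A-1}X_s^\top X_s$. We excluded the event in (5), so all but at most $\ell-1$ eigenvalues of $Z_{t^A}$ are at least
$$t^{A-1}(\nu/t)^2=t^{110K-3}\ge t^{A/2}.$$
This proves (a). ∎

### 6.4 Finishing the Proof of Theorem 3

Let $t_0=\lceil(P/\delta)^{C_0}\rceil$ and $t_{j+1}=t_j^A$. Let $k_0=d$ and $k_{j+1}=\ell_j-1$, where $\ell_j$ is the least positive integer with $\ell_j(m+\ell_j)\ge k_j$. The event $\mathcal I(t_0,k_0)$ holds trivially.

Apply Lemma 7 to every pair $(t_j,k_j)$. Each application splits the perturbation differently, but its conclusion concerns only the real run, so a union bound is valid. The total failure probability is $O(\sum_jt_j^{-1/200})\le\delta$ when $C_0$ is large. Outside this failure event, $\mathcal I(t_j,k_j)$ holds for all $j$.

The minimality of $\ell_j$ gives $k_{j+1}\le\sqrt{k_j}$, so $k_j\le d^{2^{-j}}$. For $j=\lfloor\log_2L\rfloor+1$, this is less than $m+2$. Then $k_j\le m+1$, so $\ell_j=1$ and $k_{j+1}=0$. Thus $k_j=0$ for all $j\ge J:=\lfloor\log_2L\rfloor+2$.

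By Lemma 7(b), applied for every $j\ge J$, greedy makes no mistake after batch $t_J=t_0^{A^J}\le(P/\delta)^E$. ∎

## A Auxiliary Lemmas

**Fact 8.** *A spherical Gaussian in $\mathbb R^q$, with any mean and with standard deviation $\nu$ in each coordinate, lies in a given ball of radius $r$ with probability at most $(r/\nu)^q$.*

To see this, enclose the ball in a cube and bound the density.

The next lemma is a crude form of known singular value estimates (Szarek, 1991; Sankar et al., 2006). We include a proof that allows arbitrary means.

**Lemma 9.** *Let $X$ be an $N\times d$ matrix, with $N=d+m\ge d$, whose entries are independent Gaussians with arbitrary means and standard deviation $\nu$. For $1\le\ell\le d$, the probability that at least $\ell$ of its singular values are at most $\varepsilon$ is bounded by $d^\ell(\varepsilon\sqrt d/\nu)^{\ell(m+\ell)}$.*

*Proof.* On this event, $\|Xv\|\le\varepsilon\|v\|$ on some $\ell$-dimensional subspace. Take a $d\times\ell$ basis matrix $B$ of this subspace, and a set $Q$ of $\ell$ rows that maximizes $|\det B_Q|$. The matrix $BB_Q^{-1}$ is the identity on the rows in $Q$. By Cramer's rule its entries lie in $[-1,1]$, so its columns have norm at most $\sqrt d$. Applying $X$ to these columns shows that every column of $X$ indexed by $Q$ is within $\varepsilon\sqrt d$ of the span of the columns outside $Q$.

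Fix $Q$ and condition on the outside columns. Their span has codimension at least $m+\ell$. Apply Fact 8 to each of the $\ell$ independent remaining columns, and take a union bound over $Q$. ∎

**Lemma 10** (Awerbuch and Kleinberg, 2008). *A finite set of vectors spanning a space of dimension at most $k$ has a subset of size at most $k$ that generates each of its members with coefficients in $[-1,1]$.*

*Proof.* Choose from the set a basis of its span with maximum volume, and apply Cramer's rule. ∎

**Lemma 11.** *Fix the contexts and $\theta$. With probability at least $1-\delta$, for all $\tau\ge0$,*
$$\|\hat\theta_\tau-\theta\|_{Z_\tau}\le\|\theta-\theta_0\|+\sqrt{\log\det Z_\tau+2\log(1/\delta)}.$$

*Proof.* Theorem 1 of Abbasi-Yadkori et al. (2011) applies to predictable vectors $x$ and conditionally $1$-subgaussian noise $\eta$. It states that, with probability at least $1-\delta$, we have $\|\sum\eta x\|^2_{Z_\tau^{-1}}\le\log\det Z_\tau+2\log(1/\delta)$ at all times. Combine this with (1) and $Z_\tau\succeq I$. ∎
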